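# Limits of lack of fit testing in unreplicated paired comparison data

Claude

*Autonomous unpublished manuscript*

## Abstract

When each pair of items is compared once and the error variance is unknown, cyclical preferences can be mistaken for noise. We determine how far lack of fit testing can go in this setting when nothing is known about the location of the cycles. We assume a complete comparison graph on $K$ items, IID normal errors, and a cyclic component generated by at most $\lambda\binom K2$ cyclic triads, where $0<\lambda<1$ is fixed. Outside a countable set of breakpoints, the smallest uniformly detectable signal to noise ratio is $K^{\kappa(\lambda)+o(1)}$ for an explicit exponent $\kappa$. Below $\lambda=1/3$ the exponent is an infinite staircase with values $-1/4,-1/8,-1/12,\ldots$. At $1/3$ it jumps from $0$ to $1/2$. It then climbs a second staircase, with values $1/2,2/3,3/4,\ldots$, and equals $\lambda/(1-\lambda)$ for $\lambda\ge1/2$. The lower bounds come from a construction of cyclic profiles that use few triads and yet generate data which are close in total variation to pure noise. For $\lambda<1/2$ the matching tests run in polynomial time.

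## 1 Introduction

Rankings derived from paired comparisons usually presume that each item has a merit and that expected outcomes are differences of merits. Checking this presumption is a lack of fit (LOF) problem whose study goes back to Kendall and Babington Smith (1940). Recent work on binary outcomes includes Makur and Singh (2024) and Chatterjee and Bhattacharya (2026). Our starting point is the treatment of cardinal outcomes by Singh and Davidov (2026a).

Consider $K$ items and one comparison for each of the $N=\binom K2$ pairs, which we call edges. Vectors $x\in\mathbb R^N$ are indexed by $i<j$, with the convention $x_{ji}=-x_{ij}$. The data are
$$
Y=B\mu+\theta+\sigma Z. \tag{1}
$$
Here $(B\mu)_{ij}=\mu_i-\mu_j$, the vector $Z$ contains the errors, and the cyclic component $\theta$ belongs to
$$
\mathcal C=\mathrm{range}(B)^\perp=\Big\{x:\ \sum_{j\ne i}x_{ij}=0\text{ for all }i\Big\};
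$$
see Jiang et al. (2011). The space $\mathcal C$ has dimension $d=\binom{K-1}2$. It is spanned by the cyclic triads $\mathbf c_{(i,j,l)}$, which equal $1$ on the oriented edges $(i,j),(j,l),(l,i)$ and vanish on all other edges. Let $s(\theta)$ be the least number of triads whose span contains $\theta$. This is the size of a minimal model in the sense of Singh and Davidov (2026b). The amount of LOF is measured by $\psi(\theta)=\|\theta\|/\sqrt N$.

With replicated comparisons, the test of Singh and Davidov (2026a, Theorem 3.1) is consistent once $\psi/\sigma\gg K^{-1/2}$. Without replication they require either the value of $\sigma$ or a known set of $o(K)$ items that contains all cyclicality. Some restriction is certainly needed, since an isotropic normal vector in $\mathcal C$ only inflates the apparent error variance. They also describe detectability through the number of triads (their Proposition 3.1). This suggests the question studied here: if a bound on $s(\theta)$ is the only side information, what can be detected?

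We answer this question for normal errors and $s(\theta)\le\lambda N$, with $\lambda\in(0,1)$ fixed. The contributions are the following.

1. We give tests that need neither replicates, nor $\sigma$, nor the identity of the cyclic items. For every $\lambda<1$ they detect all such alternatives above an explicit signal to noise ratio (Theorem 2.1).
2. We prove lower bounds for all tests (Theorem 3.1). Away from countably many breakpoints, they match the upper bounds in order of magnitude for $\lambda<1/3$, up to a factor $\sqrt{\log K}$ for $1/3<\lambda<1/2$, and up to $K^{o(1)}$ for $\lambda\ge1/2$. In particular, a vanishing value of $\psi/\sigma$ suffices when $\lambda<1/3$, whereas order $\sqrt{K/\log K}$ is necessary when $\lambda>1/3$.
3. The lower bounds rest on a construction. Random vectors with discrete entries are shown to have short exact representations by triads, apart from a negligible set of edges (Proposition 3.1). They can also be modified into elements of $\mathcal C$ that imitate normal noise (Proposition 3.2).

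The closest minimax result that we know of is due to Carpentier and Verzelen (2019). For a normal mean vector of length $n$ with $\Delta\ge\sqrt n$ nonzero entries and unknown variance, they find the squared separation $(\Delta\sqrt n)^{1/2}$ when $\Delta/n$ stays below $1/3$. They also show that denser alternatives are harder. Our range $\lambda<1/9$ has the same rate, and our first test extends their fourth moment test. For $\lambda>1/3$ every entry of $\theta$ may be nonzero, so sparsity of the entries is of no help.

The cost of an unknown variance in sparse regression was studied by Ingster et al. (2010) and Verzelen (2012). Their lower bounds for this phenomenon use random designs and do not apply to the fixed dictionary of triads.

Section 2 presents the tests and Section 3 the lower bounds. Section 4 illustrates the construction, and Section 5 discusses what remains open. All proofs are in the Appendix.

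## 2 Tests for LOF in unreplicated comparison graphs

The following is assumed throughout, and limits are taken as $K\to\infty$.

**Condition 2.1.** In (1), the entries of $Z$ are IID $\mathcal N(0,1)$. Both $\mu\in\mathbb R^K$ and $\sigma>0$ are unknown and unrestricted.

For a fixed $\lambda\in(0,1)$ and a sequence $\rho=\rho_K>0$ we test
$$
H_0:\theta=0\qquad\text{against}\qquad H_1:\ s(\theta)\le\lambda N,\quad \psi(\theta)\ge\rho\sigma. \tag{2}
$$
The total error of a test is its largest type I error plus its largest type II error. Let $\mathrm{Err}_K(\lambda,\rho)$ be the infimum of the total error over all tests.

Two sequences of breakpoints govern the answer. For $k\ge0$ and $t\ge1$ put
$$
w_k=\prod_{j=1}^k\frac{2j}{2j+1},\qquad \alpha_k=\frac{1-w_k}{3},\qquad \beta_t=\frac{t}{2t+1}.
$$
Thus $\alpha_k=0,\frac19,\frac7{45},\frac{19}{105},\ldots$ increases to $\frac13$, and $\beta_t=\frac13,\frac25,\frac37,\ldots$ increases to $\frac12$.

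The orthogonal projection onto $\mathcal C$ is $P=I-BB^\top/K$. Define the least squares residuals and their standardized version by
$$
R=PY=\theta+\sigma PZ,\qquad \widehat v=\|R\|^2/N,\qquad \widehat R=R/\sqrt{\widehat v}.
$$
We use three functions of $\widehat R$. The first measures nonnormality of the residuals. With $H_j$ denoting the monic Hermite polynomials orthogonal for $\mathcal N(0,1)$, let
$$
T^{(1)}_k=\max_{1\le j\le 2k}\Big|\frac1N\sum_eH_{2j}(\widehat R_e)\Big|.
$$

The second counts local coincidences. A *triad tree* of size $0$ is an edge. A triad tree of size $u$ is obtained from one of size $u-1$ by adding a triad that shares exactly one edge with it. It has $2u+1$ edges and $u$ linearly independent triads. For a triad tree $\mathcal T$, let $D_{\mathcal T}(x)$ be the distance from the restriction of $x$ to the edges of $\mathcal T$ to the span of the triads of $\mathcal T$. Put
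$$
T^{(2)}_{t,\delta}=\#\{\mathcal T\text{ of size at most }t:\ D_{\mathcal T}(\widehat R)\le\delta\}.
$$
For $t=1$ this counts residuals that are almost zero, together with triads whose three residuals are almost equal around the cycle.

The third is a best subset statistic, in the spirit of the multiple $F$-tests of Baraud et al. (2003):
$$
T^{(3)}_\lambda=\min\{\psi(\widehat R-\theta'):\ \theta'\in\mathcal C,\ s(\theta')\le\lambda N\}.
$$
We reject for large values of the first two statistics and for small values of the third.

**Theorem 2.1.** *Assume Condition 2.1. In each of the following cases, the indicated statistic yields a test of (2) whose total error tends to zero.*

*(i) $T^{(1)}_k$, if $k\ge1$ is fixed, $\lambda<\alpha_k$ and $\rho K^{1/(4k)}\to\infty$.*

*(ii) $T^{(2)}_{t,\delta}$ with $\delta=(\rho K^{t/(t+1)})^{-1/2}$, if $t\ge1$ is fixed, $\lambda<\beta_{t+1}$ and $\rho K^{-t/(t+1)}\to\infty$.*

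*(iii) $T^{(3)}_\lambda$, if $\rho\ge C_\lambda K^{\lambda/(1-\lambda)}$, where $C_\lambda$ depends only on $\lambda$.*

Critical values are given in the proof. The null distribution of $\widehat R$ is free of $\mu$ and $\sigma$, so the tests can also be calibrated by simulation. The first two statistics require $O(K^2)$ and $O(K^{t+2})$ operations, respectively.

## 3 Limits of detectability

The main result shows that the exponents in Theorem 2.1, taken together, cannot be improved away from the breakpoints.

**Theorem 3.1.** *Assume Condition 2.1. Then $\mathrm{Err}_K(\lambda,\rho)\to1$ in each of the following cases.*

*(i) For a fixed $k\ge1$, we have $\lambda>\alpha_{k-1}$ and $\rho K^{1/(4k)}\to0$.*

*(ii) For fixed integers $t\ge1$ and $1\le b\le t+1$, we have $\lambda>t/(t+b)$ and $\rho=o(K^{t/b}/\sqrt{\log K})$.*

The ratios $t/b$ allowed in (ii) are $1/2,2/3,3/4,\ldots$ and all rational numbers that are at least $1$. Combining the two theorems therefore gives the following.

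**Corollary 3.1.** *Assume Condition 2.1, and let $\lambda\in(0,1)$ differ from all $\alpha_k$ and $\beta_t$. Define*
$$
\kappa(\lambda)=\begin{cases}
-1/(4k), & \alpha_{k-1}<\lambda<\alpha_k,\\
t/(t+1), & \beta_t<\lambda<\beta_{t+1},\\
\lambda/(1-\lambda), & 1/2\le\lambda<1.
\end{cases}
$$
*Then $\mathrm{Err}_K(\lambda,K^x)$ tends to $0$ for $x>\kappa(\lambda)$ and to $1$ for $x<\kappa(\lambda)$.*

Table 1 lists some values. Each should be compared with the exponent $-1/2$ that a second comparison per pair would deliver.

**Table 1.** The exponent $\kappa(\lambda)$.

| $\lambda$ | 0.10 | 0.15 | 0.17 | 0.35 | 0.41 | 0.43 | 0.50 | 0.60 | 0.90 |
|---|---|---|---|---|---|---|---|---|---|
| $\kappa(\lambda)$ | $-1/4$ | $-1/8$ | $-1/12$ | $1/2$ | $2/3$ | $3/4$ | $1$ | $3/2$ | $9$ |

A natural attempt at a lower bound is to plant triads with independent coefficients. This makes the three residuals of each triad dependent, which a test can exploit. We work in the opposite order. We first draw nearly independent discrete values on the edges, and then show that few triads suffice to represent them.

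To state the two steps, let $\|x\|_0$ be the number of nonzero entries of $x$, and put
$$
\tilde s(x)=\min_{\theta\in\mathcal C}\{s(\theta)+\|x-\theta\|_0\},\qquad x\in\mathbb R^N.
$$
Let $\varphi$ be the standard normal density. Let $p_M$ be the distribution on the grid $M^{-1}\mathbb Z$ whose masses are proportional to $\varphi$.

**Proposition 3.1.** *Let $X\in\mathbb R^N$ have IID entries with distribution $p$.*

*(i) If $p$ is fixed, symmetric and finitely supported, then $\tilde s(X)\le\frac13(1-p(0))N+o_P(N)$.*

*(ii) Fix integers $t\ge1$ and $1\le b\le t+1$. If $p=p_M$, where $M\to\infty$ and $M=o(K^{t/b})$, then $\tilde s(X)\le\frac{t}{t+b}N+o_P(N)$.*

The proof packs the comparison graph with small fans of triads, using Kahn's (1996) form of the Frankl–Rödl–Pippenger theorem. The constraints in a fan are spread evenly along a path, a device similar to the balanced trees of Bukh and Conlon (2018).

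The vector $X$ does not lie in $\mathcal C$, and projecting it would destroy the exact relations behind Proposition 3.1. We instead change $o(N)$ of its entries. This is possible under the following condition, in which $p$, $\tau$ and $\sigma$ may depend on $K$. We write $\mathrm{TV}$ and $\mathrm{KL}$ for total variation distance and Kullback–Leibler divergence.

**Condition 3.1.** The numbers $\tau,\sigma>0$ satisfy $\tau^2+\sigma^2=1$. There are constants $A$ and $\epsilon_0\in(0,1/2]$, and a measurable family of distributions $p^{m,a}$ indexed by $|m|+|1-a|\le\epsilon_0$, with the following properties. If $V\sim p^{m,a}$, $\xi=(V-m)/a$, and $Z_0\sim\mathcal N(0,1)$ is independent of $V$, then for large $K$ and uniformly in $(m,a)$:

(a) $\mathrm{TV}(p^{m,a},p)\le A(|m|+|1-a|)+o(1)$;

(b) $\mathrm{KL}\big(\mathrm{Law}(\tau\xi+\sigma Z_0)\,\|\,\mathcal N(0,1)\big)=o(K^{-2})$;

(c) $|\mathbb E\xi|\le1/K$ and $\mathbb E\xi^2\le2$.

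**Proposition 3.2.** *Under Condition 3.1 there are random vectors $\mu\in\mathbb R^K$, $\vartheta\in\mathcal C$ and $X\in\mathbb R^N$, jointly independent of $Z$, such that $X$ has IID entries with distribution $p$, $\|\vartheta-X\|_0=o_P(N)$, and*
$$
\mathrm{TV}\big(\mathrm{Law}(B\mu+\tau\vartheta+\sigma Z),\ \mathcal N(0,I_N)\big)\to0.
$$

The vector $\vartheta$ is generated one entry at a time, as in the lattice sampler of Klein (2000) and Gentry et al. (2008). For Theorem 3.1(i), Condition 3.1 is verified by the standard method of matching normal moments through quadrature; see, e.g., Wu and Yang (2020). For Theorem 3.1(ii) it follows from the fact that a small amount of normal noise hides a lattice (Micciancio and Regev, 2007).

## 4 Illustrative example

Two special cases explain informally where the exponents come from. Give each edge an independent integer value with an approximately normal distribution of standard deviation $M$.

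A given edge $(i,j)$ lies in $K-2$ triads. Each of them satisfies $X_{ij}=X_{jl}=X_{li}$ with probability of order $M^{-2}$. If $M\ll\sqrt K$, then a typical edge lies in many such triads, and almost all edges can be partitioned into them. About $N/3$ triads thus generate a profile with $\psi\approx M$. Errors with $\sigma$ of order $\sqrt{\log K}$ conceal the fact that the entries are integers, and the data look like normal noise. This produces the jump at $\lambda=1/3$.

Next take five items $o,v_0,v_1,v_2,v_3$. The three triads $(o,v_{i-1},v_i)$ can reproduce $X$ on the four edges $(o,v_i)$ and on $(v_1,v_2)$ exactly when
$$
X_{ov_0}+X_{ov_1}=X_{v_1v_2}=-X_{ov_2}-X_{ov_3}.
$$
The edges $(v_0,v_1)$ and $(v_2,v_3)$ receive wrong values. We require them to lie in a small common set of edges, which is repaired afterwards.

There are again two coincidences, but now a given edge lies in order $K^3$ configurations. Hence $M$ may be almost $K^{3/2}$, at a price of three triads per five edges. This gives $\kappa(3/5)=3/2$.

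## 5 Discussion

For a complete graph with normal errors, a bound on the size of the minimal model can replace both replication and localization. How well it does so depends sharply on the bound. For $\lambda<1/3$, cyclicality far below the noise level is detectable. For $\lambda>1/3$, some profiles account for all but a vanishing fraction of the residual sum of squares and are still invisible to every test. These profiles have unbounded $\psi/\sigma$; no bound on the triad coefficients is imposed in (2).

The lower bounds remain valid for any class of error distributions that contains the normal family. The analysis of the tests does use normality. In particular, $T^{(1)}_k$ would react to nonnormal errors as well as to LOF. The results are asymptotic, and we make no claim about power at a given $K$.

Three questions remain open. We have not determined the exponent at the breakpoints, including $\lambda=1/3$. We do not know whether the factors $\sqrt{\log K}$ and $K^{o(1)}$ between the bounds can be removed. Finally, $T^{(3)}_\lambda$ involves an exhaustive search, and it is unclear whether the optimal exponent can be reached in polynomial time when $\lambda\ge1/2$.

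## References

Baraud, Y., Huet, S. and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. *Ann. Statist.* 31, 225–251.

Bukh, B. and Conlon, D. (2018). Rational exponents in extremal graph theory. *J. Eur. Math. Soc.* 20, 1747–1757.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* 47, 93–126. See Section 4.1 of arXiv:1703.00167.

Chatterjee, S. and Bhattacharya, B. B. (2026). Transitivity in inhomogeneous random tournaments. arXiv:2606.02340.

Gentry, C., Peikert, C. and Vaikuntanathan, V. (2008). Trapdoors for hard lattices and new cryptographic constructions. *Proc. STOC*, 197–206.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Statist.* 4, 1476–1526.

Jiang, X., Lim, L.-H., Yao, Y. and Ye, Y. (2011). Statistical ranking and combinatorial Hodge theory. *Math. Program.* 127, 203–244.

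Kahn, J. (1996). A linear programming perspective on the Frankl–Rödl–Pippenger theorem. *Random Structures Algorithms* 8, 149–157.

Kendall, M. G. and Babington Smith, B. (1940). On the method of paired comparisons. *Biometrika* 31, 324–345.

Klein, P. (2000). Finding the closest lattice vector when it's unusually close. *Proc. SODA*, 937–941.

Makur, A. and Singh, J. (2024). Minimax hypothesis testing for the Bradley–Terry–Luce model. arXiv preprint.

Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* 37, 267–302.

Singh, R. and Davidov, O. (2026a). Testing for lack of fit in paired comparison data. arXiv:2604.00426.

Singh, R. and Davidov, O. (2026b). Modeling cyclicality and intransitivity in paired comparisons data. arXiv:2406.11584.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Statist.* 6, 38–90.

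Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 1981–2007.

## Appendix A. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $K$ or on $(\mu,\theta,\sigma)$. The diagonal entries of $P$ equal $1-2/K$, and its other entries are at most $1/K$ in absolute value. The event $\|PZ\|\le2\sqrt N$ has probability tending to one.

**Lemma A.1.** *Let $Z_0\sim\mathcal N(0,1)$. Every polynomial $f$ of degree at most $2k+1$ satisfies $w_kf(0)^2\le\mathbb Ef(Z_0)^2$. Equality holds for an even polynomial of degree $2k$ with $f(0)=1$.*

**Proof.** We have $\mathbb EH_j(Z_0)^2=j!$, $H_{2j+1}(0)=0$, and
$$
\sum_{j=0}^k\frac{H_{2j}(0)^2}{(2j)!}=\sum_{j=0}^k\binom{2j}{j}4^{-j}=(2k+1)\binom{2k}{k}4^{-k}=\frac1{w_k}.
$$
Expand $f$ in Hermite polynomials and apply the Cauchy–Schwarz inequality. Equality holds for $f=w_k\sum_{j\le k}H_{2j}(0)H_{2j}/(2j)!$. ∎

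### Proof of Theorem 2.1

**Part (i).** Choose $\omega\to\infty$ with $\omega=o(K\min(\rho,1)^{4k})$, and reject when $T^{(1)}_k\ge\omega/K$. All stochastic bounds below are uniform in the parameters.

Write $\psi=\psi(\theta)$. By scale invariance we may assume that $\psi^2+\sigma^2(1-2/K)=1$. Then $\psi\le1$, and $\sigma^2\le2$ for $K\ge4$.

Define $H_j(x;v)$ by the generating function $\exp(ux-vu^2/2)=\sum_jH_j(x;v)u^j/j!$. Thus $H_j(x;v)=v^{j/2}H_j(x/\sqrt v)$ for $v>0$. Put
$$
\widehat h_j=\frac1N\sum_eH_j(R_e),\qquad h_j=\mathbb E\widehat h_j=\frac1N\sum_eH_j(\theta_e;\psi^2),\qquad \Delta=\max_{1\le j\le2k}|h_{2j}|.
$$
Under the null, $\Delta=0$.

Under the alternative, at least $(1-3\lambda)N$ entries of $\theta$ vanish. The square of the extremal polynomial in Lemma A.1 has the form $f^2=w_k+\sum_{j=1}^{2k}c_jH_{2j}$. Averaging it over the points $\theta_e/\psi$ gives
$$
1-3\lambda\le w_k+\sum_{j=1}^{2k}c_j\psi^{-2j}h_{2j}\le w_k+C\psi^{-4k}\Delta.
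$$
Since $\lambda<\alpha_k$, it follows that $\Delta\ge c\psi^{4k}$. Moreover $\psi^2\ge\rho^2/(1+\rho^2)$, so $K\Delta/\omega\to\infty$.

Expanding $x^{4k}$ in the polynomials $H_{2j}(x;\psi^2)$ shows that, under either hypothesis,
$$
\sum_e\theta_e^{4k}\le CN(\psi^{4k}+\Delta)\le CN\Delta.
$$
For $j\le2k$, the Gaussian Poincaré inequality now yields
$$
\mathrm{Var}(\widehat h_{2j})\le\frac{\sigma^2}{N^2}\sum_e\mathbb EH_{2j}'(R_e)^2\le\frac C{N^2}\sum_e\big(1+\theta_e^{8k-2}\big)\le\frac CN+\frac{C(N\Delta)^{2-1/(2k)}}{N^2}.
$$
Hence $\widehat h_{2j}=O_P(1/K)$ under the null, and $\widehat h_{2j}=h_{2j}+o_P(\Delta)$ under the alternative.

It remains to account for the standardization. We have $\mathbb E\widehat v=1$ and, again by the Poincaré inequality, $\mathrm{Var}(\widehat v)\le4\sigma^2/N$. The generating function gives
$$
\frac1N\sum_eH_{2j}(\widehat R_e)=\widehat v^{-j}\sum_{l=0}^j\frac{(2j)!}{l!\,(2j-2l)!}\Big(\frac{1-\widehat v}2\Big)^l\widehat h_{2j-2l}.
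$$
The right side equals $\widehat h_{2j}+O_P(1/K)\max_{0\le l\le j}|\widehat h_{2l}|$, where $\widehat h_0=1$. Therefore $T^{(1)}_k=O_P(1/K)$ under the null and $T^{(1)}_k=\Delta(1+o_P(1))$ under the alternative. Both errors tend to zero.

**Part (ii).** Note that $\delta\rho\to\infty$ and $\delta K^{t/(t+1)}\to0$. Put $c_0=(1-\lambda/\beta_{t+1})/(2t+1)>0$, and reject when $T^{(2)}_{t,\delta}\ge c_0N/2$.

Under the null take $\sigma=1$, so that $\widehat v\le4$ with probability tending to one. For large $K$, the restriction of $R$ to a triad tree of size $u\le t$ has covariance at least $I/2$. Its projection onto the $(u+1)$-dimensional orthogonal complement of the triads therefore has a bounded density. Thus $\mathbb P(D_{\mathcal T}(R)\le2\delta)\le C\delta^{u+1}$.

There are $O(K^{u+2})$ triad trees of size $u$. The expected number of trees with $D_{\mathcal T}(R)\le2\delta$ is consequently at most
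$$
CK^2\sum_{u=0}^t\big(\delta K^{u/(u+1)}\big)^{u+1}=o(N).
$$
Markov's inequality controls the type I error.

Under the alternative, fix a representation of $\theta$ by at most $\lambda N$ triads. Link two edges if one of these triads contains both, and partition all $N$ edges into connected components. A component with $u$ triads can be built from one edge by adding triads, each of which brings at most two new edges. So it is either a triad tree or has at most $2u$ edges.

It follows that a component which is not a triad tree of size at most $t$ has at most $u/\beta_{t+1}$ edges. Such components contain at most $\lambda N/\beta_{t+1}$ edges in all. Hence at least $c_0N$ components are triad trees of size at most $t$.

These trees are edge disjoint, and $D_{\mathcal T}(\theta)=0$ for each of them. On the event $\|PZ\|\le2\sqrt N$, the sum of $D_{\mathcal T}(R)^2$ over them is at most $4\sigma^2N$, while $\sqrt{\widehat v}\ge(\rho-2)\sigma$. So at most $4N/\{\delta(\rho-2)\}^2=o(N)$ of them have $D_{\mathcal T}(\widehat R)>\delta$, and the test rejects.

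**Part (iii).** Reject when $T^{(3)}_\lambda\le\delta$, where now $\delta=c_1K^{-\lambda/(1-\lambda)}$ and $c_1\le1$ is a small constant.

Under the null take $\sigma=1$. The squared distance from $R$ to the span of $\lfloor\lambda N\rfloor$ given triads is chi-squared, with at least $n=d-\lfloor\lambda N\rfloor=(1-\lambda)N+O(K)$ degrees of freedom. The number of such sets of triads is at most $(CK)^{\lambda N}$. Also $\mathbb P(\chi_n^2\le x)\le(ex/n)^{n/2}$. The probability of rejecting while $\widehat v\le4$ is therefore at most
$$
(CK)^{\lambda N}\Big(\frac{4e\delta^2N}{n}\Big)^{n/2}\le\exp\big\{N\big(C+(1-\lambda)\log c_1\big)+O(K\log K)\big\}.
$$
Here $C$ does not depend on $c_1$, so the bound tends to zero when $c_1$ is small.

Under the alternative take $\theta'=\theta/\sqrt{\widehat v}$. On the event $\|PZ\|\le2\sqrt N$ this gives $T^{(3)}_\lambda\le2/(\rho-2)$, which is at most $\delta$ when $\rho\ge4/\delta$. ∎

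### Proof of Proposition 3.1

We use the following consequence of the theorem of Kahn (1996).

**Matching theorem.** *For every integer $h\ge2$ and every $\eta>0$ there is $\delta>0$ with the following property. Suppose that the hyperedges of an $h$-uniform hypergraph on $n$ points carry nonnegative weights with sum $W$. Suppose also that the total weight through any point is at most $1$, and that through any two distinct points is at most $\delta$. Then there are at least $W-\eta n$ pairwise disjoint hyperedges.*

Fix $t\ge1$ and $1\le b\le t+1$, and put $r=t/b$ and $h=t+b$. The *fan* has vertices $o,v_0,\ldots,v_t$. Its oriented edges are the spokes $(o,v_i)$ for $0\le i\le t$ and the rims $(v_{i-1},v_i)$ for $1\le i\le t$.

For $\gamma\in\mathbb R^t$, let $\ell_f(\gamma)$ be the value of $\sum_{i=1}^t\gamma_i\mathbf c_{(o,v_{i-1},v_i)}$ on the edge $f$. With $\gamma_0=\gamma_{t+1}=0$,
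$$
\ell_{(o,v_i)}(\gamma)=\gamma_{i+1}-\gamma_i,\qquad \ell_{(v_{i-1},v_i)}(\gamma)=\gamma_i.
$$

Call *active* all the spokes, and the rims with index $i=\lceil jr\rceil$ for $1\le j\le b-1$. These indices are distinct, because either $r\ge1$, or $b=t+1$ and $\lceil jr\rceil=j$. The set $\mathcal A$ of active edges thus has $h$ elements. The remaining rims are *passive*.

For $F\subseteq\mathcal A$, let $v(F)$ be the number of vertices incident to $F$. Let $\mathrm{rk}(F)$ be the rank of the linear forms $(\ell_f)_{f\in F}$, and let $n(F)=|F|-\mathrm{rk}(F)$.

**Lemma A.2.** *Every nonempty $F\subseteq\mathcal A$ satisfies $r\,n(F)\le v(F)-2$.*

**Proof.** We may assume $n(F)>0$. Then $F$ contains a spoke, since the rim forms are independent. Its vertex set is therefore $\{o\}\cup\{v_i:i\in I\}$ for some nonempty $I$. Adding edges cannot decrease $n(F)$, so we may assume that $F$ contains every active edge on these vertices.

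Split $I$ into maximal runs $\{u,\ldots,u'\}$ of consecutive integers. The forms belonging to a run involve only $\gamma_u,\ldots,\gamma_{u'+1}$. Different runs thus involve disjoint variables, and $n(F)$ is the sum of their contributions.

For one run, let $z_0=\mathbb I(u=0)+\mathbb I(u'=t)$, and let $z$ be $z_0$ plus the number of its active rims. The run has $u'-u+1+z-z_0$ forms in $u'-u+2-z_0$ free variables. The spoke forms vanish exactly when $\gamma_u=\cdots=\gamma_{u'+1}$. The common kernel of all the forms therefore has dimension $1$ if $z=0$ and dimension $0$ otherwise. Hence the run contributes $\max(z-1,0)$ to $n(F)$.

The $z$ objects counted correspond to distinct $j\in\{0,\ldots,b\}$ with $jr\in[u,u']$; the two ends of the fan correspond to $j=0$ and $j=b$. Thus $r\max(z-1,0)\le u'-u$. Summing over runs gives $r\,n(F)\le|I|-1=v(F)-2$. ∎

For a finitely supported measure $q$ on $\mathbb R^t$, write $|q|$ for its total mass and $q_F$ for its image under $(\ell_f)_{f\in F}$.

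**Lemma A.3.** *Let $p$ be a symmetric discrete distribution, let $q$ be a finitely supported measure on $\mathbb R^t$, and let $1\le M=o(K^r)$. All three may depend on $K$. Suppose that for all $f\in\mathcal A$ and $F\subseteq\mathcal A$,*
$$
q_{\{f\}}\le p,\qquad q_{\{f\}}(0)=0,\qquad q_F\le CM^{n(F)}p^{\otimes F}. \tag{3}
$$
*If $X$ has IID entries with distribution $p$, then*
$$
\tilde s(X)\le\|X\|_0-\frac bh|q|N+o_P(N).
$$

**Proof.** Fix $\eta\in(0,1)$; constants may depend on $\eta$. Let $S$ be a random set containing each edge independently with probability $\eta$, independently of $X$.

A *copy* is an injection $\iota$ of the vertices of the fan into $\{1,\ldots,K\}$. Since $p$ is symmetric, the vector $X_\iota$ of values on its oriented active edges has law $p^{\otimes\mathcal A}$. Define
$$
W(\iota)=\frac{q_{\mathcal A}(X_\iota)}{p^{\otimes\mathcal A}(X_\iota)}\prod_{f\text{ passive}}\frac{\mathbb I(\iota f\in S)}{\eta}.
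$$
Then $\mathbb EW(\iota)=|q|\le1$.

Each edge is active in exactly $L=2h(K-2)(K-3)\cdots(K-t-1)$ copies, and $L$ is of order $K^t$. Give the copy $\iota$ the weight $W(\iota)/L$. Let $W_e$ be the total weight of the copies in which $e$ is active, and let $W_{ee'}$ be that of the copies in which both $e$ and $e'$ are active.

By the first part of (3), the variables
$$
\overline W_e=\mathbb E(W_e\mid X_e)=\frac1{2h}\sum_{f\in\mathcal A}\frac{q_{\{f\}}(X_e)+q_{\{f\}}(-X_e)}{p(X_e)}
$$
lie in $[0,1]$. They are IID with mean $|q|$.

*Second moments.* Let $e$ be active in both $\iota$ and $\iota'$. Let $F$ be the set of $f\in\mathcal A$ for which $\iota'f$ is, up to orientation, an active edge of $\iota$. Given $X_\iota$, the likelihood ratio in $W(\iota')$ has conditional mean $q_F/p^{\otimes F}$, evaluated at the shared values. The product of all the passive factors has mean at most $\eta^{-t}$. By (3),
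$$
\mathbb E\,W(\iota)W(\iota')\le CM^{n(F)}.
$$

Say that the two copies *overlap* if they share a vertex other than the endpoints of $e$. They then share at least $\max(3,v(F))$ vertices. For given $\iota$ and $F$, there are $O(K^{t+2-\max(3,v(F))})$ such copies $\iota'$. Therefore
$$
\frac1{L^2}\sum_{\iota,\iota'\text{ overlapping}}\mathbb E\,W(\iota)W(\iota')\le C\max_{F\ne\emptyset}\frac{M^{n(F)}}{K^{\max(3,v(F))-2}}=o(1). \tag{4}
$$
Indeed, the ratio is at most $1/K$ when $n(F)=0$. Otherwise it is at most $(M/K^r)^{n(F)}$ by Lemma A.2.

If the copies do not overlap, then $W(\iota)$ and $W(\iota')$ are conditionally independent given $X_e$. If they share a second active edge, then they overlap, and they share at most $h$ active edges. So (4) implies, uniformly in $e$,
$$
\mathbb E(W_e-\overline W_e)^2=o(1),\qquad \sum_{e'\ne e}\mathbb EW_{ee'}^2=o(1). \tag{5}
$$
In particular, the total weight of all copies is $h^{-1}\sum_eW_e=|q|N/h+o_P(N)$.

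*Extracting disjoint copies.* Take $\delta$ from the matching theorem. Discard each copy that has an active edge with $W_e>1+\eta$, or two active edges with $W_{ee'}>\delta$. By (5), the discarded weight is at most
$$
(1+\eta^{-1})\sum_e|W_e-\overline W_e|+\delta^{-1}\sum_{e\ne e'}W_{ee'}^2=o_P(N).
$$
Divide the remaining weights by $1+\eta$.

Form the hypergraph whose points are the $N$ edges and whose hyperedges are the active edge sets of the remaining copies of positive weight. Copies with the same active edge set have their weights added. The matching theorem provides
$$
J\ge(|q|/h-2\eta)N-o_P(N)
$$
copies of positive weight with disjoint active edge sets.

For each of these copies, $W(\iota)>0$ implies that some combination of its $t$ triads agrees with $X$ on its active edges. It also implies that $X$ is nonzero on those edges and that the passive edges lie in $S$.

Let $\theta$ be the sum of these $J$ combinations. Outside $S$, the vector $X-\theta$ vanishes on the $hJ$ active edges and equals $X$ elsewhere. Hence
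$$
\tilde s(X)\le tJ+\|X\|_0-hJ+|S|\le\|X\|_0-\frac bh|q|N+(2b+1)\eta N+o_P(N).
$$
Since $\eta$ is arbitrary, the lemma follows. ∎

We can now prove the proposition.

**Part (i).** Take $t=1$, $b=2$ and $M=1$, and let $q$ be the restriction of $p$ to $\mathbb R\setminus\{0\}$. The three forms are $\gamma_1,-\gamma_1,\gamma_1$. So (3) holds, because $p$ is symmetric and has a fixed finite support. Finally, $|q|=1-p(0)$ and $\|X\|_0=|q|N+o_P(N)$. Lemma A.3 gives the claim.

**Part (ii).** Let $g$ be the centered normal density on $\mathbb R^t$ with unit variances and all correlations equal to $1/2$. Under $g$, every form $\ell_f$ is standard normal.

Fix $\eta\in(0,1)$, and choose $T$ so that $g$ gives mass greater than $1-\eta$ to $[-T,T]^t$. Let $q$ put mass $(1-\eta)M^{-t}g(\gamma)$ on each $\gamma\in M^{-1}\mathbb Z^t\cap[-T,T]^t$ at which no form $\ell_f$ vanishes. Only $O(M^{t-1})$ grid points are excluded, so $|q|\ge1-2\eta$ for large $K$.

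We check (3). Uniformly on the grid, $p_M(x)=(1+o(1))\varphi(x)/M$. Each $\ell_f$ has the form $\pm\gamma_i$ or $\gamma_{i+1}-\gamma_i$. It can therefore replace one coordinate by a change of variables that preserves both volume and the grid. A Riemann sum over the other coordinates gives
$$
Mq_{\{f\}}(x)\le(1-\eta)(\varphi(x)+o(1))
$$
uniformly for $|x|\le2T$, and $q_{\{f\}}$ vanishes outside this interval. Since $\varphi$ is bounded below there, $q_{\{f\}}\le p_M$ for large $K$.

Next, a fibre of $(\ell_f)_{f\in F}$ is an affine space of dimension $t-\mathrm{rk}(F)$. It projects injectively onto some set of that many coordinates, so it contains at most $(2TM+1)^{t-\mathrm{rk}(F)}$ points of the support of $q$. Thus $q_F\le CM^{-\mathrm{rk}(F)}$. On the support of $q_F$ we have $p_M^{\otimes F}\ge cM^{-|F|}$. This proves (3).

Lemma A.3 now gives $\tilde s(X)\le\{1-(1-2\eta)b/h\}N+o_P(N)$. The claim follows because $\eta$ is arbitrary. ∎

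### Proof of Proposition 3.2

List the edges that avoid item $K$ as $e_1,\ldots,e_d$, and write $x^\circ=(x_{e_1},\ldots,x_{e_d})$. If $x\in\mathcal C$ and $x^\circ=0$, then the constraint at item $i$ gives $x_{iK}=0$ for each $i<K$. So $x\mapsto x^\circ$ is a linear bijection from $\mathcal C$ to $\mathbb R^d$.

The covariance of $(PZ)^\circ$ is $\Sigma=I-B_0B_0^\top/K$, where $B_0$ is the analogue of $B$ for $K-1$ items. Since $B_0^\top B_0=(K-1)I-\mathbf 1\mathbf 1^\top$, the matrix $\Sigma$ has the eigenvalue $1/K$ with multiplicity $K-2$, and its other eigenvalues equal $1$.

Write $\Sigma=GG^\top$, where $G$ is lower triangular with diagonal entries $a_i>0$. From $\Sigma_{ii}\le1$ and $\prod_ia_i^2=\det\Sigma$ we obtain
$$
\sum_{j<i}G_{ij}^2\le1-a_i^2,\qquad \sum_i(1-a_i^2)\le-\log\det\Sigma\le K\log K. \tag{6}
$$

*Construction.* Suppose that $\xi_1,\ldots,\xi_{i-1}$ have been generated. Put
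$$
m_i=\sum_{j<i}G_{ij}\xi_j,\qquad \varepsilon_i=|m_i|+|1-a_i|.
$$
Draw $V_i$ from $p^{m_i,a_i}$ if $\varepsilon_i\le\epsilon_0$, and from $\mathcal N(m_i,a_i^2)$ otherwise. Set $\xi_i=(V_i-m_i)/a_i$.

At the same step, conditionally on the whole past, draw $X_{e_i}\sim p$ in a maximal coupling with $V_i$. Draw the last $K-1$ entries of $X$ independently from $p$. Then $X$ has IID entries. Let $\vartheta\in\mathcal C$ be determined by $\vartheta^\circ=V=G\xi$.

*Few entries differ.* Split each $\xi_j$ into a martingale difference and its conditional mean. By Condition 3.1(c) and (6),
$$
\mathbb E|m_i|\le\big(\sqrt2+\sqrt d/K\big)\Big(\sum_{j<i}G_{ij}^2\Big)^{1/2}\le3\sqrt{1-a_i^2}.
$$
Also $0\le1-a_i\le\sqrt{1-a_i^2}$. Hence $\sum_i\mathbb E\varepsilon_i\le4\sqrt{dK\log K}=o(N)$.

By Condition 3.1(a),
$$
\mathbb P(V_i\ne X_{e_i})\le\max(A,\epsilon_0^{-1})\,\mathbb E\varepsilon_i+o(1)
$$
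uniformly in $i$. Thus $\mathbb E\|\vartheta-X\|_0=o(N)$.

*The data look like noise.* The vector $Z'=G^{-1}(PZ)^\circ$ is standard normal and independent of $\xi$. We have $(\tau\vartheta+\sigma PZ)^\circ=GU$, where $U=\tau\xi+\sigma Z'$.

Given $(\xi_j,Z_j')_{j<i}$, the law of $U_i$ has divergence $o(K^{-2})$ from $\mathcal N(0,1)$. This is Condition 3.1(b) when $\varepsilon_i\le\epsilon_0$, and the divergence is zero otherwise. By convexity, the same bound holds given only $U_1,\ldots,U_{i-1}$.

The chain rule gives $\mathrm{KL}(\mathrm{Law}(U)\,\|\,\mathcal N(0,I_d))=o(1)$. By Pinsker's inequality, the laws of $\tau\vartheta+\sigma PZ$ and $PZ$ are at total variation distance $o(1)$.

Finally, let $\mu=\tau B^\top Z''/K$, where $Z''$ is a standard normal vector independent of everything else. Then $B\mu+\sigma(I-P)Z=(I-P)(\tau Z''+\sigma Z)$. This vector is standard normal on $\mathcal C^\perp$ and independent of $\tau\vartheta+\sigma PZ$. Adding the two components completes the proof. ∎

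### Proof of Theorem 3.1

Every $y\in\mathcal C$ equals $\sum_{i<j<K}y_{ij}\mathbf c_{(i,j,K)}$, since both sides lie in $\mathcal C$ and agree on $e_1,\ldots,e_d$. Hence $s(y)\le\|y\|_0$. Apply this to $y=\vartheta-\theta$, where $\theta$ attains the minimum in $\tilde s(X)$. The vectors of Proposition 3.2 then satisfy
$$
s(\vartheta)\le\tilde s(X)+\|\vartheta-X\|_0=\tilde s(X)+o_P(N). \tag{7}
$$

It suffices to verify Condition 3.1 in such a way that, with probability tending to one,
$$
s(\vartheta)\le\lambda N\qquad\text{and}\qquad \tau\psi(\vartheta)\ge\rho\sigma. \tag{8}
$$
Indeed, conditioning on (8) then produces a mixture of alternatives at total variation distance $o(1)$ from $\mathcal N(0,I_N)$. The latter is a null distribution, so every test has total error at least $1-o(1)$.

**Part (i).** Decreasing $\lambda$ shrinks the alternative, so assume $\alpha_{k-1}<\lambda<1/3$. Choose $w$ with $1-3\lambda<w<w_{k-1}$. For polynomials $f$ put $\Lambda(f)=\mathbb Ef(Z_0)-wf(0)$.

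By Lemma A.1, $\langle f,g\rangle=\Lambda(fg)$ is an inner product on the polynomials of degree at most $2k-1$. Define a self-adjoint operator $Q$ on this space by $\langle Qf,g\rangle=\Lambda(xfg)$. Then $Q^j1=x^j$ for $j\le2k-1$, and so $\langle Q^j1,1\rangle=\Lambda(x^j)$ for $j\le4k-1$. The spectral measure of $Q$ at the vector $1$ is thus a finitely supported measure with these moments.

Add to it an atom of mass $w$ at zero, and symmetrize. Then mix the result with a small proportion of the $4k$-point Gauss–Hermite rule. We obtain a symmetric, finitely supported distribution $p$ with at least $4k$ atoms and $p(0)>1-3\lambda$. Its moments up to order $4k-1$ are those of $\mathcal N(0,1)$.

Fix $4k$ atoms of $p$. Define $p^{m,a}$ by changing their masses so that the moments of orders $0,\ldots,4k-1$ become those of $\mathcal N(m,a^2)$. This is an invertible Vandermonde system, and the changes are $O(|m|+|1-a|)$. For small $\epsilon_0$ the masses stay positive, and Condition 3.1(a) holds.

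The variable $\xi=(V-m)/a$ is uniformly bounded and has standard normal moments up to order $4k-1\ge3$. This gives (c).

For (b), note that $\mathbb EH_j(\tau\xi+\sigma Z_0)=\tau^j\mathbb EH_j(\xi)$. Bound the divergence by the chi-squared distance, and use Parseval's identity and Cramér's inequality $H_j(x)^2\le2\,j!\,e^{x^2/2}$. For $\tau\le1/2$ this gives
$$
\mathrm{KL}\big(\mathrm{Law}(\tau\xi+\sigma Z_0)\,\|\,\mathcal N(0,1)\big)\le\sum_{j\ge4k}\tau^{2j}\frac{\{\mathbb EH_j(\xi)\}^2}{j!}\le C\tau^{8k}.
$$
So (b) holds whenever $\tau=o(K^{-1/(4k)})$.

A positive fraction of the entries of $X$ are bounded away from zero, and $\vartheta$ shares all but $o_P(N)$ of them. Hence $\psi(\vartheta)\ge c_2$ with probability tending to one, where $c_2>0$ depends only on $p$. Take $\tau=\rho/c_2$. Then (b) holds, and so does the second part of (8), because $\sigma\le1$. The first part follows from (7), Proposition 3.1(i) and $(1-p(0))/3<\lambda$.

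**Part (ii).** Increasing $\rho$ shrinks the alternative, so we may replace $\rho$ by $\max(\rho,\log K)$. Put
$$
\sigma=\frac1{4\rho},\qquad \tau=\sqrt{1-\sigma^2},\qquad M=8\rho\sqrt{\log K},\qquad p=p_M,\qquad \epsilon_0=\frac12.
$$
Then $\tau\to1$, $M\to\infty$ and $M=o(K^{t/b})$.

Let $p^{m,a}$ be the distribution on $M^{-1}\mathbb Z$ with masses proportional to $\varphi((x-m)/a)$. Then $\xi$ takes values in a shifted grid $\Gamma$ of spacing $\zeta=1/(aM)\le2/M$, with masses proportional to $\varphi$. Note that $\sigma/\zeta\ge\sqrt{\log K}$. For every $u\ge\sigma$ and $y\in\mathbb R$, Poisson summation gives
$$
\Big|\frac\zeta u\sum_{x\in\Gamma}\varphi\Big(\frac{x-y}u\Big)-1\Big|\le2\sum_{j\ge1}e^{-2\pi^2j^2u^2/\zeta^2}=O(K^{-19}). \tag{9}
$$

Because $\tau^2+\sigma^2=1$, we have $\varphi(x)\varphi((y-\tau x)/\sigma)=\varphi(y)\varphi((x-\tau y)/\sigma)$. The density of $\tau\xi+\sigma Z_0$ at $y$ is therefore
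$$
\varphi(y)\,\frac{(\zeta/\sigma)\sum_{x\in\Gamma}\varphi((x-\tau y)/\sigma)}{\zeta\sum_{x\in\Gamma}\varphi(x)}=\varphi(y)\big(1+O(K^{-19})\big),
$$
uniformly in $y$, $m$ and $a$. This proves Condition 3.1(b). Taking first and second moments proves (c), since $\tau\to1$.

By (9) with $u=1$,
$$
2\,\mathrm{TV}(p^{m,a},p)=\frac1M\sum_{x\in M^{-1}\mathbb Z}\Big|\frac1a\varphi\Big(\frac{x-m}a\Big)-\varphi(x)\Big|+o(1).
$$
The summand has uniformly bounded variation in $x$. This Riemann sum is therefore within $O(1/M)$ of the corresponding integral, which is $O(|m|+|1-a|)$. This proves (a).

Finally, $\mathbb P(|X_e|\ge1)\to\mathbb P(|Z_0|\ge1)>1/4$. So, with probability tending to one, $\psi(\vartheta)\ge1/2$ and $\tau\psi(\vartheta)\ge1/4=\rho\sigma$. The first part of (8) follows from (7), Proposition 3.1(ii) and $t/(t+b)<\lambda$. ∎
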